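# Comparison of two populations without isolated eigenvalues: a sharp threshold of order 1/m when the noise eigenvalues are independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariétan and Morgenthaler compare two $m\times m$ covariance estimates, each a perturbation of order 1 and size $\theta$ of a rotation invariant noise matrix. Their test needs spikes large enough to create isolated eigenvalues. We show by an example how far this requirement can be lowered. Let the noise eigenvalues be i.i.d. with an unknown density of bounded variation and compact support in $(0,\infty)$, for instance a Marchenko–Pastur density. Then two bounded spike sizes, whose logarithms differ by a fixed proportion, can be told apart consistently if and only if the larger one satisfies $m(\theta-1)\to\infty$. For Wishart noise with the same limiting spectrum, $\theta-1$ must be of constant order. When $\theta-1$ is of order $1/m$, we find the asymptotic likelihood ratio of the two full matrices. The limit experiment is a pair of Poisson processes, and an explicit function of the smallest eigenvalue spacings attains the optimal error between two given pairs of spike sizes.

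## 1. Introduction

Random matrix theory describes when a perturbation of a large covariance matrix becomes visible. Above a critical size it creates an isolated eigenvalue, and below that size it does not (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2011). Mariétan and Morgenthaler (2020a) build a two-sample test on the isolated eigenvalues. To cover dependent data, they allow rotation invariant noise with an arbitrary bounded spectrum. They call a perturbation *detectable* when it creates an isolated eigenvalue, and they calibrate their test in the regime $\theta/\sqrt m\to\infty$.

For Wishart noise, a restriction of this kind is unavoidable (Onatski, Moreira and Hallin, 2013). This paper shows that the limiting spectrum is not what forces it. We take independent noise eigenvalues, which is the simplest random choice in the model of Mariétan and Morgenthaler. Every fixed spike $\theta>1$ can then be estimated consistently, and the threshold for comparing spike sizes drops to $\theta-1\asymp1/m$. We also prove that no test does better.

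The mechanism is level repulsion. A perturbation moves a typical eigenvalue by about $(\theta-1)/m$ and pushes close eigenvalues apart. Wishart eigenvalues already repel each other. Independent eigenvalues do not, and their smallest spacings are of order $m^{-2}$. The two scales meet at $\theta-1\asymp1/m$. The repulsion itself is known in quantum chaos (Šeba, 1990; Bogomolny, Gerland and Schmit, 2001). Our contribution is the resulting statistical theory.

Section 2 defines the statistics and states the main theorems. Section 3 contains the results on which they rest, and Section 4 compares them with earlier work. All proofs are in the supplementary material at the end.

## 2. Test statistic

We observe two independent matrices $\hat\Sigma_X$ and $\hat\Sigma_Y$. Each has the form
$$\hat\Sigma=P^{1/2}WP^{1/2},\qquad W=O\Lambda O^t,\qquad P=\mathrm I_m+(\theta-1)uu^t,$$
where $\theta\ge1$, $u$ is a unit vector, and $O$ is Haar orthogonal and independent of the diagonal matrix $\Lambda$. The null hypothesis is $H_0:P_X=P_Y$. We write $\tau=\log\theta$, and $\eta_1<\dots<\eta_m$ for the logarithms of the eigenvalues of $\hat\Sigma$. Subscripts $X$ and $Y$ are dropped when we study one group.

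**Assumption 2.1.** We have $\Lambda=\mathrm{diag}(e^{\ell_1},\dots,e^{\ell_m})$, with $\ell_j$ i.i.d. from a density $g\in\mathcal G_M$. Here $\mathcal G_M$ is the set of densities supported in $[-M,M]$ whose total variation on $\mathbb R$ is at most $M$. We put $\kappa=\int g^2$. The densities $g_X$ and $g_Y$ may differ.

Mariétan and Morgenthaler rescale $W$ to have trace $m$. If this is treated as exact knowledge, then $\mathrm{Trace}(\hat\Sigma)-m=(\theta-1)u^tWu$ reveals the spike, for a reason that disappears when the unit of measurement is unknown. We do not use this. Our statistics are invariant under separate rescalings of the two matrices. Our positive results therefore hold unchanged after normalising the trace, and our lower bounds then apply to all scale invariant tests.

Let $Z_1,Z_2$ be independent standard normal variables and $\zeta=(Z_1+\mathrm iZ_2)^2$. For $r>0$ define
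$$q(r)=\mathrm E\frac{r}{|r-\zeta|}=\frac r2\,I_0\!\Big(\frac r4\Big)K_0\!\Big(\frac r4\Big),\qquad \Psi(r)=\frac1r\int_0^rq(s)\,ds,$$
where $I_0,K_0$ are the modified Bessel functions, and set $q(\infty)=\Psi(\infty)=1$. Lemma 3.2 proves the second formula for $q$ and shows that $\Psi(r_*)=1/2$ has a unique solution $r_*$.

**Definition 2.1.** The **scaled spacings** are $s_i=m^2(\eta_{i+1}-\eta_i)$. The **spacing likelihood** is
$$\mathcal L_t(\hat\Sigma)=\prod_{i:\,s_i\le m^{1/10}}q(s_i/t),\qquad t\ge0 .$$

For larger spikes we use an estimator with two branches. The first locates the scale below which spacings are missing. The second measures how much less dispersed the spectrum is than an independent sample. Let $\phi(z)=\coth(z/2)$ and $L=\log m$.

**Definition 2.2.** Let $N(s)=\#\{i<j:\eta_j-\eta_i\le s\}$ and
$$\hat\tau_1=\frac m{r_*}\sup\big\{s\in[0,1/m]:\ 2N(s)\le ms\,N(1/m)\big\}.$$
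Next, with $\delta=m^{-19/20}$ and $\chi(\rho)=(\rho-L^{-3})_+$, put
$$D(x)=\frac{\delta^4}{6}\Big(\sum_j|\phi'(x+\mathrm i\delta-\eta_j)|^2-\Big|\sum_j\phi'(x+\mathrm i\delta-\eta_j)\Big|^2\Big),$$
$$\hat h(x)-\mathrm i\hat\rho(x)=\frac1m\sum_j\phi(x+\mathrm im^{-1/2}-\eta_j).$$
For a polynomial $p$ in the two variables $(h,\rho)$, let
$$\langle p\rangle=\int\chi(\hat\rho)\,p(\hat h,\hat\rho)\,D\,dx,\qquad [p]=\int\chi(\hat\rho)\,p(\hat h,\hat\rho)\,\hat\rho^2\,dx .$$
With $\bar h=\langle h\rangle/\langle1\rangle$, define
$$\hat b=\frac{\langle(h-\bar h)(h^2+\rho^2)\rangle-[h-\bar h]}{2\langle(h-\bar h)^2\rangle},\qquad \hat\tau_2=\log\frac{\hat b+1}{\hat b-1}.$$
The **spacing estimator** $\hat\tau$ equals $\hat\tau_2$ if $\langle1\rangle\ge m^{-1/400}$ and $\hat b$ is defined and exceeds 1. Otherwise it equals $\hat\tau_1$.

Neither $\mathcal L_t$ nor $\hat\tau$ uses $g$ or $M$.

### 2.1. Null distribution and local power

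**Theorem 2.1.** Fix $g_X,g_Y\in\mathcal G_M$, and suppose $m\tau_X\to t_X$ and $m\tau_Y\to t_Y$ with $t_X,t_Y\in[0,\infty)$. Let $\mathbb P$ be the law of $(\hat\Sigma_X,\hat\Sigma_Y)$ when $u_X,u_Y$ are uniform on the sphere and are either equal or independent. Let $\mathbb Q$ be the law without perturbations.

1. The laws $\mathbb P$ and $\mathbb Q$ are mutually contiguous, and
$$\frac{d\mathbb P}{d\mathbb Q}=\mathcal L_{t_X}(\hat\Sigma_X)\,\mathcal L_{t_Y}(\hat\Sigma_Y)+o_p(1).$$
2. Under $\mathbb P$, the scaled spacings of the two groups converge to independent Poisson processes on $(0,\infty)$ with intensities $\kappa_Xq(s/t_X)$ and $\kappa_Yq(s/t_Y)$. Call their joint law $\Pi_{t_X,t_Y}$.
3. Fix $t_0\ge0$. Consider testing $P_X=P_Y$ with $\tau=t_0/m$ against the sizes $(\tau_X,\tau_Y)$, all directions being unknown. The smallest possible sum of the two worst-case error probabilities converges to
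$$1-d_{\rm TV}(\Pi_{t_0,t_0},\Pi_{t_X,t_Y})\ \ge\ \tfrac12e^{-\kappa_Xd(t_0,t_X)-\kappa_Yd(t_0,t_Y)}>0,$$
where $d(t,t')=\int_0^\infty\big(\sqrt{q(s/t)}-\sqrt{q(s/t')}\big)^2ds$. The limit is attained by the test that rejects when $\mathcal L_{t_X}(\hat\Sigma_X)\mathcal L_{t_Y}(\hat\Sigma_Y)>\mathcal L_{t_0}(\hat\Sigma_X)\mathcal L_{t_0}(\hat\Sigma_Y)$.

(Proof in Section S2.)

**Special case.** If the noise eigenvalues have the Marchenko–Pastur density with ratio $c<1$, Assumption 2.1 holds and
$$\kappa=\frac1{2\pi^2c^2}\Big(2\sqrt c\,(1+c)-(1-c)^2\log\frac{1+\sqrt c}{1-\sqrt c}\Big).$$

### 2.2. Consistency and the threshold

**Theorem 2.2.** Fix $M$ and $\Theta>1$. Let $g\in\mathcal G_M$, $\theta\in[1,\Theta]$ and $u$ depend arbitrarily on $m$. For every sequence $\bar\tau\ge\tau$ with $m\bar\tau\to\infty$,
$$\hat\tau-\tau=o_p(\bar\tau).$$
In particular, $\hat\tau/\tau\to1$ in probability whenever $m(\theta-1)\to\infty$.

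**Corollary 2.3.** Fix $\varepsilon\in(0,1)$ and a sequence $\tau_m\in(0,\log\Theta]$. Among models with $\theta_X,\theta_Y\in[1,\Theta]$ and $g_X,g_Y\in\mathcal G_M$, consider
$$H_0:P_X=P_Y\qquad\text{against}\qquad H_1:|\tau_X-\tau_Y|\ge\varepsilon\max(\tau_X,\tau_Y,\tau_m).$$
There is a test whose two worst-case error probabilities tend to zero if and only if $m\tau_m\to\infty$. In that case one may reject when
$$|\hat\tau_X-\hat\tau_Y|\ge\tfrac\varepsilon2\max(\hat\tau_X,\hat\tau_Y,\tau_m).$$
The lower bound holds even if $g_X$ and $g_Y$ are known and $u_X=u_Y$.

(Proofs in Section S3.)

### 2.3. Discussion

Theorem 2.1 concerns all tests, including those that use the eigenvectors of both matrices. It shows that, at the scale $1/m$, the eigenvectors add nothing to the spacings. In particular, equal and independent directions cannot be distinguished there. When $m\tau_X$ and $m\tau_Y$ tend to zero, no test has nontrivial worst-case power.

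Corollary 2.3 compares the sizes of the spikes, not their directions. The exponents in $\hat\tau_2$ were chosen to keep the proof short. We claim neither an optimal rate nor good finite-sample behaviour for this estimator.

## 3. Further results

### 3.1. Characterisation of the eigenvalues

Identity (3.1) below is the classical secular equation, written in logarithmic coordinates. The second part of the lemma is a quantitative form of the familiar two-level approximation.

**Lemma 3.1.** Let $W$ have eigenvalues $e^{x_1}<\dots<e^{x_m}$. Let $v_j\neq0$ be the coordinates of $u$ in its eigenbasis, and $w_j=v_j^2$. Let $P=\mathrm I_m+(e^\sigma-1)uu^t$ with $\sigma\ne0$, and let $e^{y_1}<\dots<e^{y_m}$ be the eigenvalues of $P^{1/2}WP^{1/2}$.

1. With $H_u(z)=\sum_jw_j\phi(z-x_j)$,
$$\prod_j\frac{e^z-e^{y_j}}{e^z-e^{x_j}}=\frac{e^\sigma+1}2\Big(1-\frac{H_u(z)}{\phi(\sigma)}\Big).\tag{3.1}$$
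For $\sigma>0$ we have $x_j<y_j<x_{j+1}$, where $x_{m+1}=\infty$. The mirrored inequalities hold for $\sigma<0$.
2. Let $I$ consist of one index or of two consecutive indices, and put $w_I=\sum_{i\in I}w_i$. Let $J$ be the convex hull of $\{x_i:i\in I\}$, enlarged by $2|\sigma|w_I$ on each side, and put
$$A_I=1+\sum_{j\notin I}\frac{w_j}{\mathrm{dist}(x_j,J)}.$$
If $|\sigma|A_I\le1/2$, then the $y_i$, $i\in I$, differ by at most $2\sigma^2w_IA_I$ from the ordered eigenvalues of $\mathrm{diag}(x_I)+\sigma v_Iv_I^t$. In particular, $|y_i-x_i|\le2|\sigma|w_I$.

For $I=\{i,i+1\}$, the distance between the two eigenvalues of this $2\times2$ matrix is
$$\big|x_{i+1}-x_i+\sigma(v_{i+1}+\mathrm iv_i)^2\big|.\tag{3.2}$$

**Lemma 3.2.** The Bessel formula for $q$ holds, and $q$ is positive, continuous and bounded. For $p\in\{1,3/2\}$,
$$\Big|\mathrm E\frac{r^p}{|r-\zeta|^{p}}-1\Big|\le\frac{C}{1+r^2}.\tag{3.3}$$
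Moreover,
$$r\Psi(r)=\frac12\int_{\mathbb R}\mathrm P(|x+\zeta|\le r)\,dx=\mathrm E\sqrt{\big(r^2-(\mathrm{Im}\,\zeta)^2\big)_+}.\tag{3.4}$$
Hence $\Psi$ increases strictly from 0 to 1, and $\int_0^\infty(q-1)=0$.

(Proofs in Section S4.)

### 3.2. Close pairs

**Theorem 3.3.** Suppose Assumption 2.1 holds, $\tau\le\bar\tau\le L^{-20}$ and $m\bar\tau\to\infty$. For every $r_0>0$, uniformly in $g\in\mathcal G_M$,
$$\sup_{r_0\bar\tau/m\le s\le1/m}\Big|\frac{N(s)}{m^2s}-\kappa\Psi\Big(\frac{ms}\tau\Big)\Big|\overset{P}{\longrightarrow}0 .$$

(Proof in Section S5.)

### 3.3. Dispersion of the spectrum

Let $a=\tanh(\tau/2)$ and $H(z)=\int\phi(z-y)g(y)\,dy$. Write $H(x+\mathrm i\delta)=h(x)-\mathrm i\rho(x)$ and
$$Q(x)=\frac{a^2\rho(x)^2}{|1-aH(x+\mathrm i\delta)|^2}.$$

**Theorem 3.4.** Suppose Assumption 2.1 holds and $1\le\theta\le\Theta$. For each fixed polynomial $p$ there is a constant $C=C(M,\Theta,p)$ such that, with probability tending to one uniformly in $g$ and $\theta$,
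$$\Big|\langle p\rangle-\int\chi(\rho)p(h,\rho)Q\,dx\Big|+\Big|[p]-\int\chi(\rho)p(h,\rho)\rho^2dx\Big|\le CL^Cm^{-1/40}.$$

(Proof in Section S6.)

## 4. Comparison with existing tests

The procedures of Mariétan and Morgenthaler (2020a,b,c) rely on isolated eigenvalues. So do the comparisons of spike sizes in Zhang, Zheng, Pan and Zhong (2022) and Xu, Wen and Feng (2026).

For Wishart noise with $m/n\to c$ and a fixed $\theta<1+\sqrt c$, Onatski, Moreira and Hallin (2013) prove that the eigenvalue laws with and without the spike are mutually contiguous. No test then separates $P_X=P_Y=\mathrm I_m$ consistently from $(\theta_X,\theta_Y)=(1,\theta)$ with unknown direction. For $c<1$, our Marchenko–Pastur example has the same limiting spectrum and the same critical size for isolated eigenvalues. Its threshold for testing is nevertheless smaller by a factor of order $m$.

Other methods also reach below the critical size. Dobriban (2017) obtains nontrivial power from linear spectral statistics. Perry, Wein, Bandeira and Moitra (2018) obtain consistency from non-Gaussian entries or sparse directions. These methods concern spikes of constant order. The information limits of Barbier, Camilli, Mondelli and Sáenz (2023) are derived for an invariant ensemble whose eigenvalues repel. Our example shows that a testing threshold cannot be transferred between two invariant noises merely because their limiting spectra agree.

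The closest work on the mechanism comes from physics. Aleiner and Matveev (1998) derive the joint law of the levels before and after a rank-one perturbation. Bogomolny, Gerland and Schmit (2001) compute the two-point function of a perturbed Poisson spectrum. Theorem 3.4 is an analogue of the linear term in the form factor of a point scatterer (Bogomolny and Giraud, 2002). We know of no earlier likelihood ratio expansion, testing threshold, or estimator with unknown noise density for this model.

### 4.1. Conclusion

With independent noise eigenvalues, spike sizes can be compared down to $\theta-1\asymp1/m$ and no further. Isolated eigenvalues are not needed. We leave open the optimal estimation rate for a fixed small spike, and the threshold for comparing directions.

# Supplementary material

## S1. Notation and tools

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le CL^CB$. For random quantities this is required with probability tending to one. Constants may depend on $M$, $\Theta$, the polynomial $p$ and a bound on the $t$'s. Every $g\in\mathcal G_M$ satisfies
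$$g\le M,\qquad \kappa\ge\frac1{2M},\qquad \|g-g(\cdot-s)\|_1\le M|s|.$$

We use two published results.

- **(Diaconis and Freedman, 1987.)** For $k\le m-4$, the law of $k$ coordinates of a uniform point on the sphere of radius $\sqrt m$ is within total variation distance $2(k+3)/(m-k-3)$ of $\mathbf N(0,\mathrm I_k)$.
- **(Silverman and Brown, 1978.)** For i.i.d. real $x_j$ with a fixed bounded density $g$, the points $m^2|x_i-x_j|$, $i<j$, converge to a Poisson process of rate $\int g^2$.

## S2. Proof of Theorem 2.1

**The density.** Put $V(x)=\prod_{i<j}\sinh((x_j-x_i)/2)$. By Weyl's integration formula, $W$ has density proportional to $\prod_jg(\ell_j)/|V(\ell)|$ with respect to the measure $(\det W)^{-(m+1)/2}dW$. This measure is invariant under $W\mapsto P^{1/2}WP^{1/2}$. For one group and a given $u$, the likelihood ratio against pure noise is therefore
$$\mathcal R(u)=\frac{V(x)}{V(y)}\prod_j\frac{g(y_j)}{g(x_j)}.$$
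Here $x$ and $y$ are the ordered log-eigenvalues of $\hat\Sigma$ and of $P^{-1/2}\hat\Sigma P^{-1/2}$. Lemma 3.1 relates them, with $\sigma=-\tau$.

We work under $\mathbb Q$, with the directions drawn independently of the data. In each group, $x$ is then an ordered i.i.d. sample, and $v$ is uniform on the sphere and independent of $x$.

**A typical event.** Call two points *close* if their distance is at most $m^{-19/10}$. Let $S_i=\sum|x_i-x_j|^{-1}$, summed over the $j\neq i$ that are not close to $i$. With probability tending to one:

- (a) $\max_jw_j\le L^2/m$;
- (b) no interval of length $m^{-8/5}$ contains three points;
- (c) there are at most $m^{1/10}L$ close pairs, and $\min_is_i\ge1/L$;
- (d) $\sum_iS_i^2\le m^{39/10}L$.

Item (a) is a Gaussian tail bound, and the others follow from Markov's inequality. For (d), each unordered sample point has $\mathrm ES_i^2\le C(m^{29/10}+m^2L^2)$.

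By (b), the close pairs are disjoint and consecutive. Also by (b), $S_i\lesssim m^{19/10}$ for all $i$, and $S_i\lesssim m^{8/5}$ for the members of a close pair. Finally, $S_i\ge(m-2)/(2M)$.

Apply Lemma 3.1 to each close pair and to each remaining point. For $i\in I$ we have $A_I\lesssim S_i/m$, so that $\tau A_I\lesssim m^{-1/10}$. With $d_i=x_i-y_i$, we obtain $0\le d_i\lesssim m^{-2}$ for all $i$, and
$$|d_i-\tau w_i|\lesssim m^{-4}S_i\quad\text{if $i$ is in no close pair}.\tag{S1}$$
For a close pair $(i,i+1)$, put $\zeta_i=m(v_{i+1}+\mathrm iv_i)^2$. Then (3.2) gives
$$m^2(y_{i+1}-y_i)=|s_i-m\tau\zeta_i|+\tilde O(m^{-2/5}).\tag{S2}$$

**The factor containing $g$.** Let $\mathrm{osc}(x)=\sup\{|g(y)-g(x)|:|y-x|\le m^{-3/2}\}$. Then
$$\mathrm E\sum_j\frac{\mathrm{osc}(x_j)}{g(x_j)}\le m\int\mathrm{osc}\le2Mm^{-1/2}.$$
Hence $\prod_jg(y_j)/g(x_j)\to1$ in probability.

**Pairs that are not close.** Let $T_i=\sum\phi(x_i-x_j)$, summed over the same $j$ as $S_i$. Then $|T_i|\le CS_i$, and $\sum_iT_i=0$ because $\phi$ is odd. By Taylor's formula, these pairs contribute
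$$\frac12\sum_id_iT_i+\tilde O\Big(m^{-4}\sum_iS_i^2\Big)$$
to $\log(V(x)/V(y))$. The remainder is $\tilde O(m^{-1/10})$ by (d).

Now replace $d_i$ by $\tau w_i$. For the unpaired points this costs $\tilde O(m^{-1/10})$, by (S1) and (d). For the paired points it costs $\tilde O(m^{1/10-2+8/5})$. Given $x$, the variable $\tau\sum_iw_iT_i$ has mean zero and variance
$$\frac{2\tau^2}{m(m+2)}\sum_iT_i^2\lesssim m^{-1/10}.$$
The total contribution of these pairs is thus $o_p(1)$.

**Close pairs.** The close pairs of the two groups involve $k\lesssim m^{1/10}$ eigenvectors. Under $\mathbb Q$ the two eigenbases are independent, Haar distributed and independent of the spectra. The Gram matrix $\Gamma$ of these $k$ vectors therefore satisfies $\mathrm E(\|\Gamma-\mathrm I_k\|_F^2\mid\text{spectra})\le k^2/m$.

Condition on the data. By the Diaconis–Freedman bound, the $k$ corresponding variables $\sqrt m\,v_j$ are within total variation distance $o_p(1)$ of $\mathbf N(0,\Gamma)$ when $u_X=u_Y$. The same holds with $\mathbf N(0,\mathrm I_k)$ when the directions are independent. These two normal laws are within $o_p(1)$ of each other, by Pinsker's inequality.

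We may therefore couple the $\zeta_i$ of both groups with variables $\zeta_i'$ that, given the data, are independent copies of $\zeta$. All $\zeta_i=\zeta_i'$ with probability tending to one.

Since $q$ is bounded, Markov's inequality shows that $s_i/|s_i-m\tau\zeta_i'|\le m^{1/5}$ for all close pairs, with probability tending to one. By (c), the relative error in (S2) is then $\tilde O(m^{-1/5})$. Summed over the close pairs, it is $o_p(1)$. We have proved that
$$\mathcal R_X(u_X)\mathcal R_Y(u_Y)=(1+o_p(1))F,\qquad F=\prod\frac{s_i}{|s_i-m\tau\zeta_i'|}.\tag{S3}$$
The product runs over the close pairs of both groups, each with its own $\tau$.

**Averaging over the directions.** The density of the absolutely continuous part of $\mathbb P$ is $\mathcal M=\mathrm E(\mathcal R_X\mathcal R_Y\mid\text{data})$. Put $\mathcal L=\mathcal L_{m\tau_X}(\hat\Sigma_X)\mathcal L_{m\tau_Y}(\hat\Sigma_Y)$. When the close pairs are disjoint, $\mathrm E(F\mid\text{data})=\mathcal L$. Moreover, (3.3) gives
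$$\mathrm E(F^{3/2}\mid\text{data})\le\exp\Big(C\sum_i\frac1{1+s_i^2}\Big)=O_p(1),$$
because the sum has bounded expectation.

For fixed $\varepsilon>0$, let $B$ be the event $\mathcal R_X\mathcal R_Y<(1-\varepsilon)F$. By Hölder's inequality,
$$\mathcal M\ge(1-\varepsilon)\Big(\mathcal L-\mathrm E(F^{3/2}\mid\text{data})^{2/3}\,\mathrm P(B\mid\text{data})^{1/3}\Big).$$
Together with (S3), this shows that $\mathcal M\ge\mathcal L-o_p(1)$.

**The limit.** By the Silverman–Brown theorem and (b), the spacings of each group converge under $\mathbb Q$ to a Poisson process of rate $\kappa$. We have $|\log q(r)|\le Cr^{-2}$ for $r\ge1$, and $\mathrm E\sum_{s_i>R}s_i^{-2}\le C/R$. Hence $\mathcal L$ converges in law, jointly with the spacings, to the product $\mathcal L_\infty$ of the factors $q(s/t_X)$ and $q(s/t_Y)$ over the two limit processes. The same argument shows that replacing $m\tau$ by $t$ changes $\mathcal L$ by $o_p(1)$.

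Since $\int(q-1)=0$, the variable $\mathcal L_\infty$ is the density $d\Pi_{t_X,t_Y}/d\Pi_{0,0}$. It is positive and has mean one. Since $\mathrm E\mathcal M\le1$, for every $A>0$,
$$\mathrm E(\mathcal M-\mathcal L)_+\le1-\mathrm E\min(\mathcal M,\mathcal L,A)\longrightarrow1-\mathrm E\min(\mathcal L_\infty,A).$$
Letting $A\to\infty$ gives $\mathcal M=\mathcal L+o_p(1)$. Le Cam's first and third lemmas now give parts 1 and 2. They also show that $\mathcal M$ is uniformly integrable.

For part 3, put a common uniform direction under both hypotheses, and let $\mathcal M_0,\mathcal M_1$ be the two densities. The sum of the errors of any test is at least $\mathrm E\min(\mathcal M_0,\mathcal M_1)$. By uniform integrability, this converges to $1-d_{\rm TV}(\Pi_{t_0,t_0},\Pi_{t_X,t_Y})$. By part 1, the stated test has the same limiting sum of errors. It depends only on the spectra, so its errors do not depend on the directions.

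Finally, $1-d_{\rm TV}$ is at least half the squared Hellinger affinity. For our Poisson processes the affinity is $\exp(-\frac12\kappa_Xd(t_0,t_X)-\frac12\kappa_Yd(t_0,t_Y))$, and $d$ is finite by (3.3). ∎

## S3. Proofs of Theorem 2.2 and Corollary 2.3

**The first branch.** Suppose $\tau\le L^{-20}$. Replacing $\bar\tau$ by $\min(\bar\tau,L^{-20})$, we may apply Theorem 3.3. It gives $N(1/m)/m=\kappa+o_p(1)$.

Fix $\varepsilon\in(0,1)$. For $s\ge r_*(\tau+\varepsilon\bar\tau)/m$ we have $\Psi(ms/\tau)\ge\Psi(r_*(1+\varepsilon))>1/2$. With probability tending to one, no such $s$ belongs to the set defining $\hat\tau_1$.

If $\tau\ge2\varepsilon\bar\tau$, then $s=r_*(\tau-\varepsilon\bar\tau)/m$ satisfies $\Psi(ms/\tau)\le\Psi(r_*(1-\varepsilon))<1/2$, and so it belongs to that set with probability tending to one. If $\tau<2\varepsilon\bar\tau$, we simply use $\hat\tau_1\ge0$. Thus $\hat\tau_1-\tau=o_p(\bar\tau)$.

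**The second branch.** The function $H$ is analytic for $0<\mathrm{Im}\,z<2\pi$ and real on the line $\mathrm{Im}\,z=\pi$. It tends to $\pm1$ as $\mathrm{Re}\,z\to\pm\infty$. Integrating around the strip $\delta\le\mathrm{Im}\,z\le\pi$ gives, for every real polynomial $f$,
$$\int\mathrm{Im}\,f(H(x+\mathrm i\delta))\,dx=-(\pi-\delta)\big(f(1)-f(-1)\big).$$
The first three powers yield
$$\int\rho=2(\pi-\delta),\qquad\int\rho h=0,\qquad3\int\rho h^2=\int\rho^3+2(\pi-\delta).$$

We have $|H(x+\mathrm i\delta)|\le CL$ and $\int(\rho-\chi(\rho))\le C(L^{-3}+\delta)$. Consequently, for large $m$ and uniformly in $|h_0|\le CL$,
$$1\le\int\chi(\rho)\le2\pi,\qquad\int\chi(\rho)(h-h_0)^2\ge1.\tag{S4}$$
Where $\chi(\rho)>0$ we have $|1-aH|\ge\max(1-CLa,\,aL^{-3})$, and so
$$1\lesssim|1-aH|\lesssim1,\qquad a^2\lesssim Q\lesssim a^2.\tag{S5}$$

For $\tau>0$, put $b=1/a=\coth(\tau/2)$. The definition of $Q$ reads
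$$Q\,(b^2-2bh+h^2+\rho^2)=\rho^2.$$
Let $h_0$ be the mean of $h$ under the measure $\chi(\rho)Q\,dx$. Multiply the identity by $\chi(\rho)(h-h_0)$ and integrate. The term in $b^2$ vanishes. Hence the formula for $\hat b$ returns exactly $b$ when each bracket is replaced by its deterministic counterpart from Theorem 3.4. By (S4) and (S5), the denominator of that formula is $\gtrsim a^2$.

Suppose $a\ge m^{-1/700}$. Theorem 3.4 gives $|\bar h-h_0|\lesssim a^{-2}m^{-1/40}$, and then
$$|\hat b-b|\lesssim a^{-5}m^{-1/40}\longrightarrow0.$$
Since $\theta\le\Theta$, the number $b$ stays away from 1. The derivative of $\log\frac{b+1}{b-1}$ is $O(\tau^2)$, so $\hat\tau_2-\tau=o_p(\tau)$.

**The choice of branch.** By Theorem 3.4, (S4) and (S5), $\langle1\rangle$ equals $a^2$ up to logarithmic factors and an additive error $\tilde O(m^{-1/40})$. With probability tending to one, the rule therefore selects $\hat\tau_2$ when $a>m^{-1/900}$ and $\hat\tau_1$ when $a<m^{-1/700}$. In between, both branches are accurate. This proves Theorem 2.2.

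**Proof of the corollary.** Suppose $m\tau_m\to\infty$. Along any sequence of models, apply Theorem 2.2 to both groups with $\bar\tau=\max(\tau_X,\tau_Y,\tau_m)$. The threshold of the test is $(\varepsilon/2+o_p(1))\bar\tau$, and its statistic is $|\tau_X-\tau_Y|+o_p(\bar\tau)$. Both errors tend to zero. Since the sequence was arbitrary, they do so uniformly.

Otherwise $m\tau_m\le t$ along a subsequence, for some $t>0$. The pair $(t/m,\,t/((1-\varepsilon)m))$ then belongs to $H_1$. By Theorem 2.1, it is contiguous to the null pair $(t/m,t/m)$ when the direction is common and uniform. ∎

## S4. Proofs of the lemmas

**Lemma 3.1.** The matrix $P^{1/2}WP^{1/2}$ has the same eigenvalues as $WP$. The matrix determinant lemma and the identity $e^x/(e^z-e^x)=(\phi(z-x)-1)/2$ give (3.1). So the $y_j$ solve $H_u(y)=\phi(\sigma)$. Interlacing follows because $H_u$ decreases between its poles and tends to $\pm1$ at $\pm\infty$.

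For part 2, take $\sigma>0$, the other case following by reflection. Since $|\phi(x)-2/x|\le1$ for real $x$,
$$\frac{H_u(y)-\phi(\sigma)}2=\sum_j\frac{w_j}{y-x_j}-\frac1\sigma+\vartheta,\qquad|\vartheta|\le1.\tag{S6}$$
At the right endpoint of $J$, this is at most $\frac1{2\sigma}+A_I-\frac1\sigma\le0$. Hence $y_i\in J$ for $i\in I$.

Define $\sigma_i$ by $\sum_{j\in I}w_j/(y_i-x_j)=1/\sigma_i$. By (S6), $|1/\sigma_i-1/\sigma|\le A_I$. Therefore $0<\sigma_i\le2\sigma$ and $|\sigma_i-\sigma|\le2\sigma^2A_I$. The number $y_i$ is an eigenvalue of $\mathrm{diag}(x_I)+\sigma_iv_Iv_I^t$, and interlacing identifies its rank. Weyl's inequality gives both bounds. ∎

**Lemma 3.2.** The variable $\zeta$ has the rotation invariant density $e^{-|y|/2}/(4\pi|y|)$ on $\mathbb C$. Its Fourier transform is $(1+4|k|^2)^{-1/2}$. Thus $q(r)=r\int_0^\infty J_0(kr)(1+4k^2)^{-1/2}dk$. The standard integral
$$\int_0^\infty \frac{J_0(kr)}{\sqrt{k^2+\alpha^2}}\,dk=I_0(\alpha r/2)K_0(\alpha r/2)$$
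gives the Bessel formula, and with it continuity.

For (3.3), the disc $|\zeta-r|<r/2$ contributes at most $Cre^{-r/4}$ to the expectation. Outside this disc the integrand is at most $2^p$. On $|\zeta|\le r/2$ it equals $1+p\,\mathrm{Re}\,\zeta/r+O(|\zeta|^2/r^2)$, and the linear term integrates to zero. Since $\mathrm P(|\zeta|>r/2)=e^{-r/4}$, the bound follows.

By rotation invariance,
$$\int_0^rq=\frac1{2\pi}\mathrm E\int_{|y|\le r}\frac{d^2y}{|y-\zeta|}=\frac1{2\pi}\int_{\mathbb C}\frac{\mathrm P(|y+\zeta|\le r)}{|y|}\,d^2y=\int_0^\infty\mathrm P(|x+\zeta|\le r)\,dx.$$
This gives (3.4), from which the monotonicity of $\Psi$ is immediate. Also $0\le r-r\Psi(r)\le\mathrm E(\mathrm{Im}\,\zeta)^2/r\to0$, which gives $\int(q-1)=0$. ∎

## S5. Proof of Theorem 3.3

Write the coordinates of $u$ in the eigenbasis of $W$ as $Z_j/\|Z\|$, with $Z$ standard normal and independent of the $\ell_j$. In this proof, $\eta_j$ denotes the sample log-eigenvalue with the same rank as $\ell_j$. Put $\xi=\bar\tau/m$ and
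$$\Delta_{ij}=\Big|\ell_j-\ell_i+\frac\tau m(Z_j+\mathrm iZ_i)^2\Big|,$$
which is symmetric in $i$ and $j$.

With probability tending to one, $\max_jZ_j^2\le L^2/2$, $\|Z\|^2/m=1+O(m^{-1/3})$, and every interval of length $L/m$ contains at most $CL$ of the $\ell_j$. On this event, for all real $y$ and all $r>0$,
$$\sum_{j:\,|y-\ell_j|\ge r}\frac{w_j}{|y-\ell_j|}\le CL^3\Big(\frac1{mr}+1\Big).\tag{S7}$$

**All displacements are small.** We may assume $\tau>0$. By the bound on the counts, the interval $[\ell_i,\ell_i+\xi L^6]$ contains a point $y$ at distance at least $\xi L^4$ from every $\ell_j$. At this point the sum in (S7) is at most $C/(\bar\tau L)$, which is less than $1/\tau-1$. By (S6), $y$ lies to the right of the root in its gap. Hence $0\le\eta_i-\ell_i\le\xi L^6$ for every $i$.

**Comparison with $\Delta_{ij}$.** If $|\ell_i-\ell_j|>\xi L^7$, the last bound gives $|\eta_i-\eta_j|=\Delta_{ij}(1+O(1/L))$.

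Among the other pairs, discard those with a third point within $\xi L^{12}$ of one of their members. Their expected number is at most $Cm^3\xi^2L^{19}\le Cm\bar\tau/L$. For each remaining pair $I=\{i,j\}$, (S7) gives $\tau A_I\le CL^{-9}$. Lemma 3.1 and (3.2) then give $|\eta_i-\eta_j|=\Delta_{ij}+O(\xi L^{-7})$.

Let $\tilde N(s)=\#\{i<j:\Delta_{ij}\le s\}$. We have shown that, for each $\varepsilon>0$ and uniformly in $s\ge r_0\xi$,
$$\tilde N((1-\varepsilon)s)-o_p(m\bar\tau)\le N(s)\le\tilde N((1+\varepsilon)s)+o_p(m\bar\tau).\tag{S8}$$

**The U-statistic $\tilde N$.** The density of $\ell_2-\ell_1$ at $x$ is $\kappa+O(|x|)$. By (3.4), for $s\le2/m$,
$$\mathrm E\tilde N(s)=m^2s\big(\kappa\Psi(ms/\tau)+O(1/m)\big).$$
Since $\mathrm P(\Delta_{12}\le s\mid\ell_1,Z_1)\le2Ms$, we also have
$$\mathrm{Var}\,\tilde N(s)\le C(m^2s+m^3s^2)\le Cm^2s.$$

Apply Chebyshev's inequality on a geometric grid of ratio $1+\varepsilon$ that starts at $r_0\xi/2$. The probability that $|\tilde N-\mathrm E\tilde N|>\varepsilon m^2s$ at some grid point is at most $C_\varepsilon/(r_0m\bar\tau)\to0$. The function $\tilde N$ is monotone, and $s\mapsto s\Psi(ms/\tau)$ is Lipschitz with constant $\sup q$. So the estimate extends to all $s$ in the range, with error $C\varepsilon m^2s$. Since $m^2s\ge r_0m\bar\tau$, (S8) completes the proof. ∎

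## S6. Proof of Theorem 3.4

Write $z=x+\mathrm i\delta$ and $\nu=m\delta=m^{1/20}$, and keep $w_j=Z_j^2/\|Z\|^2$. Both $\chi(\hat\rho)$ and $\chi(\rho)$ vanish outside $\mathcal K=[-M-1,\,M+\log\Theta+1]$ for large $m$. Integrals and uniform bounds in $x$ refer to $\mathcal K$.

By interlacing, the intervals between the ordered $\ell_j$ and the corresponding $\eta_j$ are disjoint. So for every function $f$ with total variation $\mathrm{TV}(f)$,
$$\Big|\sum_jf(\eta_j)-\sum_jf(\ell_j)\Big|\le\mathrm{TV}(f).\tag{S9}$$

**Preliminary bounds.** For $0<\mathrm{Im}\,z\le1$ we have $|\phi(z)|\le C(1+|z|^{-1})$, and $|\phi^{(k)}(z)|\le C|z|^{-k-1}$ for $k=1,2$. Integration by parts gives $H'(z)=\int\phi(z-y)\,dg(y)$. Therefore $\int|H'(x+\mathrm iy)|\,dx\lesssim1$ for $\delta\le y\le1$. For the same reason, the function
$$\mathcal E(x)=\delta|H'(z)|+\delta^2|H''(z)|$$
satisfies $\mathcal E\le C$ and $\int\mathcal E\lesssim\delta$.

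Define
$$k_j=\delta^2\phi'(z-\ell_j),\qquad\tilde k_j=\delta^3Z_j^2\phi''(z-\ell_j),$$
$$B=\sum_j(k_j-\mathrm Ek_j),\qquad\tilde B=\sum_j(\tilde k_j-\mathrm E\tilde k_j).$$
Then $|k_j|\le C(1+|x-\ell_j|/\delta)^{-2}$, and $\tilde k_j$ obeys the same bound multiplied by $Z_j^2$. Both means are at most $\delta\mathcal E$ in modulus.

Bernstein's inequality, with a union bound over a polynomially fine grid, gives uniformly in $x$
$$|B|+|\tilde B|\lesssim\nu^{1/2},\qquad\sum_j|k_j|\lesssim\nu,\qquad\delta^l|H_u^{(l)}(z)-H^{(l)}(z)|\lesssim\nu^{-1/2}\quad(l=0,1,2).\tag{S10}$$

**Replacing the weight.** Bernstein's inequality and (S9) also give
$$|\hat h-\mathrm i\hat\rho-H(x+\mathrm im^{-1/2})|\lesssim m^{-1/4}.$$
Using the bound on $\int|H'|$, we deduce $\int|\hat h-\mathrm i\hat\rho-H(z)|\,dx\lesssim m^{-1/4}$. This proves the assertion about $[p]$.

By (S9) and (S10), $|D|\lesssim\nu^2$. So, at a cost of $\tilde O(\nu^2m^{-1/4})=\tilde O(m^{-3/20})$, we may replace the random weight in $\langle p\rangle$ by the deterministic weight $\omega=\chi(\rho)p(h,\rho)$. This weight satisfies $|\omega|+\mathrm{TV}(\omega)\lesssim1$. On its support, $\beta=a/(1-aH(z))$ satisfies $|\beta|\lesssim1$, by (S5).

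**Expansion.** Differentiating the logarithm of (3.1) twice gives
$$\sum_j\phi'(z-\eta_j)=\sum_j\phi'(z-\ell_j)-\frac{2aH_u''}{1-aH_u}-\frac{2a^2(H_u')^2}{(1-aH_u)^2}.$$
Insert (S10), (S5) and $\|Z\|^2/m=1+\tilde O(m^{-1/2})$. On the support of $\omega$,
$$\delta^2\sum_j\phi'(z-\eta_j)=B-\frac{2\beta}\nu\tilde B+\tilde O(\nu^{-1}+\nu\mathcal E).$$
Therefore
$$\delta^4\Big|\sum_j\phi'(z-\eta_j)\Big|^2=|B|^2-\frac4\nu\mathrm{Re}(\beta\bar B\tilde B)+\tilde O(\nu^{-1/2}+\nu^2\mathcal E).\tag{S11}$$
After integration against $\omega$, the remainder is $\tilde O(\nu^{-1/2})$. We now expand $|B|^2$ and $\bar B\tilde B$ as double sums over $i$ and $j$.

**Off-diagonal terms.** After integration, the terms with $i\ne j$ form degenerate U-statistics. Before centring, their kernels are
$$\lesssim\delta(1+Z_j^2)(1+|\ell_i-\ell_j|/\delta)^{-2},$$
and so have second moment $\lesssim\delta^3$. Centring in both variables is an orthogonal projection and does not increase this moment. These sums thus have second moment $\lesssim m^2\delta^3=m^{-17/20}$, and are negligible.

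**Diagonal terms of $|B|^2$.** They equal $\sum_j|k_j|^2+\tilde O(\nu\delta)$. The function
$$f(y)=\delta^4\int\omega(x)|\phi'(z-y)|^2dx$$
has total variation at most $C\delta\,\mathrm{TV}(\omega)\lesssim\delta$. By (S9), these terms cancel the first sum in the definition of $D$, up to $\tilde O(\nu\delta)$ after integration.

**Diagonal terms of $\bar B\tilde B/\nu$.** After integration against $\omega\beta$, they form a sum of $m$ independent variables with total variance $\lesssim m\delta^2/\nu^2=1/m$. The mean of this sum is
$$\int\omega\beta\,\Big(\delta^4\int\overline{\phi'(z-y)}\,\phi''(z-y)\,g(y)\,dy\Big)dx+\tilde O(\delta).$$
The inner convolution kernel has first absolute moment $O(\delta)$. Its integral is
$$\delta^4\int\frac{-8\,ds}{(s-\mathrm i\delta)^2(s+\mathrm i\delta)^3}+O(\delta)=3\pi\mathrm i+O(\delta).$$
Since $\|g-g(\cdot-s)\|_1\le M|s|$, the mean equals $3\pi\mathrm i\int\omega\beta g+\tilde O(\delta)$.

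**Conclusion.** Collecting the terms in (S11),
$$\int\omega D=\frac46\,\mathrm{Re}\Big(3\pi\mathrm i\int\omega\beta g\Big)+\tilde O(\nu^{-1/2})=\int\omega\,\frac{a^2\rho\cdot2\pi g}{|1-aH|^2}+\tilde O(\nu^{-1/2}).$$
Finally, $\rho$ is the convolution of $g$ with $\sin\delta/(\cosh x-\cos\delta)$. This kernel has mass $2(\pi-\delta)$ and first absolute moment $\tilde O(\delta)$. Hence $\|\rho-2\pi g\|_1\lesssim\delta$, and the last integral equals $\int\omega Q+\tilde O(\delta)$. Since $\nu^{-1/2}=m^{-1/40}$, the theorem follows. ∎
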